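# The Price of Anarchy of Age-Minimal Mobile Edge Computing Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In age-minimal mobile edge computing (MEC), each device decides when to generate a task and where to process it, so as to minimize its own Age of Information (AoI). Multi-agent learning algorithms for this problem aim at a Nash equilibrium (NE), but it has been open how far an NE can be from the centralized optimum. We show that for identical devices, and servers that work in offloading order, the price of anarchy is exactly 3. The upper bound holds for any number of devices and servers, any server speeds, arbitrary upload and local processing laws, and history-dependent policies. It comes from an explicit decentralized policy that gives a device less than three times the optimal per-device AoI, whatever the other devices do. Stationary equilibria approach the bound. We then allow unequal task sizes $\sigma_1,\dots,\sigma_M$ and bounded random uploads that are unobserved and may overtake each other. The loss is governed by $\chi=M\sum_m\sigma_m/(\sum_m\sqrt{\sigma_m})^2$: it is $O(\chi)$ in general and at most $3\chi(1+o(1))$ under congestion, and the constant $3\chi$ is matched by approximate equilibria.

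## I. Introduction

### A. Background and Motivations

A device that offloads sensing tasks to edge servers needs its latest result to be fresh. AoI [2] measures this freshness as the time since that result's task was generated. Jin, Tang, Pan, Zhang and Wang [1] formulated the competition for edge servers as an asynchronous game. After each result, a device chooses a waiting time. It then generates a task, queries the queues, and selects a processor. They developed fractional multi-agent reinforcement learning to find an NE of this game, and left the efficiency of such equilibria as future work.

This question decides whether an NE is a good target for learning. Consider $M$ devices and one unit-rate server. If every device resubmits at once, each result is about $M$ seconds old on delivery and is replaced $M$ seconds later, so the average AoI is about $3M/2$. A planner can obtain nearly the same throughput with a short queue, and an average AoI of about $M/2$. With many unequal servers, local processors and policies that react to one another, it is not clear that the loss stays bounded.

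**Key Question.** *How much freshness can be lost at an equilibrium of the updating and offloading game?*

### B. Challenges

*How can we analyze a deviation when the other devices react to it?* A deviation changes the queues and hence everyone's future decisions. The equilibrium congestion cannot be held fixed, as it is in a static game.

*How can we compare with an unknown optimum?* The centralized problem is a continuous-state control problem with a fractional objective. An exact constant requires a lower bound that remains sharp enough for slow servers holding only one or two tasks.

*How can we handle outdated queue information?* During an upload, many other tasks may reach the chosen server. AoI depends on the second moment of latency, so even rare bursts matter.

### C. Solution Approaches and Contributions

We show that one explicit number controls both what a device can secure alone and what a planner can achieve.

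- We give a policy that uses only the last latency and the queue lengths. For identical devices it guarantees at most $3M/(M+1)$ times the optimal per-device AoI against arbitrary opponents. Every NE therefore satisfies this bound, device by device (Theorem 1).
- We construct stationary NE whose ratio tends to 3, so the price of anarchy is exactly 3 (Theorem 2).
- For unequal task sizes and unobserved uploads, we prove an $O(\chi)$ bound and the congested limit $3\chi$ (Theorem 3). We also show that unequal local processors can make the loss linear in $M$ (Proposition 1).

## II. Literature Review

**Age of Information:** Threshold waiting rules for a single source are due to Yates [3] and Sun et al. [4]. Bedewy et al. [5] treated centralized multi-source sampling. Lower bounds that relax a capacity constraint, and the resulting square-root schedules, appear in [6], [7]. We use these ideas together with Dinkelbach's reformulation [8]. *Here the latencies are chosen in part by adaptive opponents.*

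**AoI Games:** The closest efficiency result is by Miguelez, Ayesta and Doncel [9]. For $M$ sources competing on one channel, they found a price of anarchy of $2-1/M$ with equal service times and an unbounded one otherwise. Yates and Kaul [10] studied noncooperative rate selection. Saurav and Vaze [11] bounded the price of anarchy of a surrogate utility on a collision channel. Doncel and Assaad [12] and Aggarwal et al. [13] computed mean-field equilibria for probabilistic routing and offloading. *To our knowledge, no efficiency bound was known for state-dependent waiting and offloading over several queues.*

**Price of Anarchy in Queues:** The notion is due to Koutsoupias and Papadimitriou [14]. For mean delay in open parallel exponential queues, it can be as large as the number of servers [15]. Gaitonde and Tardos [16] studied the capacity needed to stabilize strategic queues. As in smoothness arguments [17], we use a deviation that does not depend on the equilibrium. Our exact equilibria use trigger strategies [18]. Randomizing to counter old load information goes back at least to Mitzenmacher [19].

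## III. System Model

There are $M$ devices and $N$ edge servers. We follow [1] with two simplifications: tasks have no deadline, and upload times do not depend on interference. We write $\|V\|=(\mathbb E V^2)^{1/2}$ and $x_+=\max\{x,0\}$.

### A. Device Model

We omit the device index when it is clear. Task $k\ge1$ is generated at time $t_k$ and completed at $t_k+Y_k$. The device then chooses a waiting time $Z_{k+1}\ge0$. The system starts empty with $t_0=Y_0=0$, and
$$X_k=t_k-t_{k-1}=Y_{k-1}+Z_k .$$
At time $t_k$ the device selects its own processor (resource $0$) or a server $n\in\{1,\dots,N\}$.

For a task of unit size, local processing takes time $U_0>0$. Uploading to server $n$ takes time $\tau_n\ge0$, and service there takes an exponential time $\zeta_n$ of rate $\mu_n$. The laws of $U_0$ and $\tau_n$ are arbitrary with finite second moments. We call $U_n=\tau_n+\zeta_n$ the *unloaded latency*. All these times are independent, are drawn anew for each task, and are not known in advance.

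Device $m$ has task size $\sigma_m>0$, which multiplies all of its times. Devices are *identical* if every $\sigma_m=1$. Put
$$S=\sum_m\sigma_m,\qquad R=\sum_m\sqrt{\sigma_m},\qquad \chi=\frac{MS}{R^2}\ge1 .$$

### B. Edge Server Model

We consider two ways to treat tasks in transit. Simultaneous events are processed in a fixed order.

**Assumption 1 (Offloading Order).** Server $n$ reports the number $q_n$ of unfinished tasks assigned to it, including those being uploaded. It works on the earliest-offloaded task that has arrived, preempting and later resuming another task if necessary. Devices may observe any further information about the past.

**Assumption 2 (Arrival Order).** Each server is first-come-first-served (FCFS) and reports the sizes of the tasks present. A device cannot observe another device's random draws, waiting times or uploads in progress. For some $\beta\ge1$, we have $\tau_n\le\beta\,\mathbb E\tau_n$ almost surely for all $n$.

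If each $\tau_n$ is constant, the discipline in Assumption 1 is plain FCFS.

### C. Age of Information

Let $\Delta(t)$ be $t$ minus the generation time of the latest completed task, with $\Delta(0)=0$. Let $K=K(T)$ be the number of tasks generated by time $T$. On $[t_k,t_{k+1})$, the age equals $t-t_k$, plus $X_k$ while task $k$ is unfinished. Hence
$$I(T):=\int_0^T\!\Delta(t)\,dt=\sum_{k=1}^K\Big(\frac{X_k^2}{2}+X_k\min\{Y_k,T-t_k\}\Big)+\frac{(T-t_K)^2}{2}.\tag{1}$$
The cost of device $m$ is its time-average AoI, $\bar\Delta_m=\limsup_{T\to\infty}\mathbb E I_m(T)/T$.

### D. Game Formulation

Policies may be randomized and may depend on the observed history. Let $\mathrm{OPT}$ be the infimum of $\sum_m\bar\Delta_m$ over centralized policies that observe the entire past.

**Definition 1 (Equilibrium and Price of Anarchy).** A policy profile is an $\varepsilon$-NE if no device can lower its cost by more than $\varepsilon$ by changing its own policy. An NE is a $0$-NE. The price of anarchy of a class of systems is the supremum of $\sum_m\bar\Delta_m/\mathrm{OPT}$ over those systems and their NE.

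## IV. Single-Agent Fractional Bounds

We first bound the Dinkelbach cost $I(T)-\gamma T$ of one device in an arbitrary environment. Let $\mathcal G_k$ be the history of the whole system at $t_k$, before the resource is selected. Let $\mathcal F_k$ also include that selection.

### A. Pacing Guarantee

**Lemma 1 (Pacing).** *Let $H>0$ and $W,\rho\ge0$. Suppose a device waits so that*
$$X_k=\max\{Y_{k-1},H/2\}+\xi_k,$$
*where $\xi_k$ is a fresh exponential variable of mean $W$ (zero if $W=0$). Suppose $\mathbb E[Y_k^2\mid\mathcal G_k]\le H^2+\rho_k$, where the $\rho_k\ge0$ are $\mathcal G_k$-measurable and uniformly bounded, and $\mathbb E\sum_{k\le K}\rho_k\le\rho T+o(T)$. Then $\bar\Delta$ is finite and*
$$\bar\Delta\le\tfrac32H+W+\tfrac12\rho+\sqrt{2\rho\bar\Delta}.$$

The proof is in Appendix A. In particular, a device that can always secure a root-mean-square latency of at most $H$ can secure an AoI of $3H/2$. The latencies need not be independent or stationary.

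### B. Converse Bound

**Lemma 2 (Converse).** *Suppose $\bar\Delta<\infty$ and $Y_k\ge V_k>0$. Suppose that, given $\mathcal F_k$, the variable $V_k$ has one of finitely many square-integrable laws, with mean $v_k$. Let $\gamma,b\ge0$ be such that the expected number of tasks with $\gamma-v_k>b$ is finite. Then $\mathbb E\max_{k\le K}V_k^2=o(T)$ and*
$$\mathbb E I(T)\ge\gamma T-\frac12\,\mathbb E\sum_{k\le K}\Big((\gamma-v_k)_+^2-\mathbb E\big[(V_k-b)_+^2\mid\mathcal F_k\big]\Big)-o(T).$$

The proof is in Appendix B. The first term in the sum bounds what one update can gain. The second is the loss incurred when a long task postpones its successor.

## V. Multi-Agent Price of Anarchy

### A. Server Prices

For each resource $n\ge0$, define
$$P_n(\gamma)=(\gamma-\mathbb E U_n)_+^2-\mathbb E(U_n-\gamma)_+^2 .$$

**Lemma 3 (Lower Bound on the Optimum).** *Suppose $\gamma_m,\lambda_n\ge0$ satisfy $P_0(\gamma_m/\sigma_m)\le0$ and $\sigma_mP_n(\gamma_m/\sigma_m)\le\lambda_n$ for all devices $m$ and servers $n$. Under either assumption,*
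$$\mathrm{OPT}\ge\sum_m\gamma_m-\frac12\sum_n\mu_n\lambda_n .$$

The proof is in Appendix B.

### B. Paced Index Algorithm

For a server $n$ and an integer $q\ge0$, define the *index* $H_{n,q}$ as the root mean square of $U_n$ plus $q$ further independent service times:
$$H_{n,q}^2=\mathbb E U_n^2+\frac{2q\,\mathbb E U_n}{\mu_n}+\frac{q(q+1)}{\mu_n^2}.$$
The index increases with $q$, and $H_{n,q}\ge(q+1)/\mu_n$. Counting indices with multiplicity, define the *level*
$$H=\min\big\{\|U_0\|,\ \text{the $M$-th smallest of all } H_{n,q}\big\}.\tag{2}$$

**Algorithm 1 (Paced Index Policy).** For each task $k$:

1. Wait for $Z_k=(H/2-Y_{k-1})_+$.
2. Generate the task and query $q_1,\dots,q_N$.
3. Select the resource attaining the minimum of $\|U_0\|,H_{1,q_1},\dots,H_{N,q_N}$.

### C. Efficiency Analysis

The next inequality links the two sides of the problem. If a short queue already makes a server unattractive to a selfish device, then that server is also worth little to the planner.

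**Lemma 4 (Index–Price Inequality).** *Let $\gamma>0$.*

*(a) If $n\ge0$ and $\|U_n\|\ge\gamma$, then $P_n(\gamma)\le0$.*

*(b) If $n\ge1$ and $H_{n,q}\ge\gamma$, then $P_n(\gamma)\le\gamma q/\mu_n$.*

**Theorem 1 (Upper Bound).** *Consider identical devices under Assumption 1. A device using Algorithm 1 has AoI at most $3H/2$ against any policies of the others, and $\mathrm{OPT}\ge(M+1)H/2$. Consequently, at every $\varepsilon$-NE, every device $m$ satisfies*
$$\bar\Delta_m\le\frac{3M}{M+1}\cdot\frac{\mathrm{OPT}}{M}+\varepsilon .$$

Both proofs are in Appendix C. The only equilibrium property used is that switching to Algorithm 1 does not help. The bound therefore also covers coarse correlated equilibria, and any learning process with that property, whether or not it converges. If all devices run Algorithm 1, they obtain a decentralized 3-approximation with no training.

As an illustration, take the default parameters of [1] without uploads or deadlines: 20 devices, two servers with mean service time 0.213 s, and exponential local times of mean 3.56 s. Then $H\approx2.236$ s. Each device can secure an AoI below 3.36 s, and no scheduler achieves an average below 1.17 s.

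**Theorem 2 (Tightness).** *The following hold under either assumption as $M\to\infty$.*

*(a) There are systems of identical devices, with exponential processing times and constant upload times, that have a stationary NE with $\sum_m\bar\Delta_m\ge(3-o(1))\,\mathrm{OPT}$.*

*(b) Let the sizes lie in a fixed finite set. Take one server with $\mu_1=1$ and $\tau_1=0$, and exponential local times of mean at least $2S$ for every device. Then "never wait and always offload" is an $e^{-\Omega(M)}$-NE with $\sum_m\bar\Delta_m\ge(3\chi-o(1))\,\mathrm{OPT}$.*

The proof is in Appendix D. Theorems 1 and 2(a) show that **the price of anarchy for identical devices under Assumption 1 is exactly 3**. The equilibrium in (a) is sustained by a threat. Part (b) shows that the same loss arises without threats, up to exponentially small incentives.

## VI. Unequal Devices and Unobserved Uploads

We now work under Assumption 2, where the reported queue can differ from the queue found on arrival. A device protects itself by randomizing both the server and the generation time.

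### A. Randomized Offloading

Let $z_n$ and $g_n$ be the mean and the root mean square of the remaining work at server $n$. Summing over the tasks present there,
$$z_n=\sum_j\frac{\sigma_j}{\mu_n},\qquad g_n^2=z_n^2+\sum_j\frac{\sigma_j^2}{\mu_n^2}\le 2z_n^2.\tag{3}$$

**Lemma 5 (Randomized Guarantee).** *Let $J$ be a nonempty set of servers and $C=\sum_{n\in J}\mu_n$. Let $D\ge S/C$ satisfy $\sum_{n\in J}\mu_ng_n\le CD$ in every state. Let $0<d\le D$ satisfy $\sigma_m\|U_n\|\le d$ and $\sigma_m\tau_n\le d$ almost surely for all $n\in J$.*

*Suppose device $m$ waits as in Lemma 1, with $D+d$ in place of $H$ and with $W=D^{2/3}d^{1/3}$. Suppose it selects $n\in J$ with probability proportional to $\mu_n(2D-g_n)_+$. Then, against any policies of the others,*
$$\bar\Delta_m\le\tfrac32D+46\,D^{2/3}d^{1/3}.$$

The proof, in Appendix E, rests on a conservation law. Devices that create a burst must then wait in it, which limits the total upward movement of $g_n^2$. The random wait exposes device $m$ to only a controlled fraction of that movement.

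### B. Efficiency Analysis

**Theorem 3 (Unequal Task Sizes).** *Under Assumption 2, the following hold.*

*(a) Every $\varepsilon$-NE satisfies $\sum_m\bar\Delta_m\le460\,\beta\chi\,\mathrm{OPT}+M\varepsilon$.*

*(b) Let $D_0=S/\sum_n\mu_n$ and $0<\eta\le1$. Suppose $\sigma_m\|U_n\|$ and $\sigma_m\tau_n$ are at most $\eta D_0$ for all devices and servers. Suppose also that the devices are identical, or that $\sigma_m\|U_0\|\ge D_0$ for all $m$. Then every $\varepsilon$-NE satisfies*
$$\sum_m\bar\Delta_m\le3\chi\big(1+O(\eta^{1/3})\big)\mathrm{OPT}+M\varepsilon,$$
*with an absolute implied constant.*

The proof is in Appendix F. We have not optimized the constant in (a). The systems of Theorem 2(b) satisfy the hypotheses of (b) with $\eta=O(1/M)$, so $3\chi$ cannot be improved in this statement.

Servers may thus differ arbitrarily without affecting these bounds. The same is not true of local processors.

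**Proposition 1 (Unequal Local Processors).** *Suppose the law of $U_0$ may depend on the device. For every $M\ge4$ there is a system with equal task sizes, one server and zero upload time that has a stationary NE with $\sum_m\bar\Delta_m\ge\frac{3M}{7}\mathrm{OPT}$.*

The proof is in Appendix D.

## VII. Conclusion

For identical devices served in offloading order, the price of anarchy of joint updating and offloading is exactly 3, and each device can enforce this bound alone. Unequal task sizes multiply the loss by a factor of order $\chi$, while unequal local processors can make it unbounded.

Three questions remain. With unobserved random uploads, we obtain the constant 3 only in the congested limit. For unequal sizes, our matching examples are approximate equilibria. Deadlines and interference lie outside our model.

## Appendix A: Proof of Lemma 1

We have $K\le2T/H$, and the second moments of $X_k$ and $Y_k$ are uniformly bounded. Hence $\mathbb E I(T)=O(T)$ and $\mathbb E X_{K+1}^2=O(T)$. The latter gives $\mathbb E t_{K+1}\le T+O(\sqrt T)$.

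Let $f(x)=x(x-H)/2$. Since $T-t_K\le X_{K+1}$, identity (1) gives
$$I(T)\le\tfrac32Ht_{K+1}+\sum_{k\le K+1}f(X_k)+\sum_{k\le K}X_k(Y_k-H).\tag{4}$$

Put $x=\max\{Y_{k-1},H/2\}$. As $f$ is minimized at $H/2$, we have $f(x)\le f(Y_{k-1})$. Also $f(x+\xi_k)-f(x)\le x\xi_k+\xi_k^2/2$. The conditional mean of this bound is $W(x+W)$, which is $W$ times the conditional mean of $X_k$. The event $\{k\le K+1\}$ is determined before $\xi_k$ is drawn, and $f(Y_0)=0$. Therefore
$$\mathbb E\sum_{k\le K+1}f(X_k)\le\mathbb E\sum_{k\le K}f(Y_k)+W\,\mathbb E t_{K+1}.$$

Let $y_k=\mathbb E[Y_k\mid\mathcal G_k]$, so that $y_k\le H+\sqrt{\rho_k}$. Since $X_k\ge H/2$,
$$\mathbb E\big[f(Y_k)+X_k(Y_k-H)\mid\mathcal G_k\big]\le\frac{\rho_k}{2}+\Big(X_k-\frac H2\Big)(y_k-H)\le\frac{\rho_k}{2}+X_k\sqrt{\rho_k}.$$
We have $\{k\le K\}\in\mathcal G_k$ and $\sum_{k\le K}X_k^2\le2I(T)$. Substituting in (4) and applying Cauchy–Schwarz yields
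$$\mathbb E I(T)\le\big(\tfrac32H+W+\tfrac12\rho\big)T+\sqrt{2\rho T\,\mathbb E I(T)}+o(T).$$
Divide by $T$ and take the limit superior. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We have $V_k\le X_{k+1}$, so $\sum_{k\le K}\min\{V_k,1\}\le T+1$. The conditional means of these summands are bounded away from zero, and $\{k\le K\}\in\mathcal F_k$. Thus $\mathbb E K=O(T)$.

Let $V_*=\max_{k\le K}V_k$. For every $a>0$,
$$\mathbb E V_*^2\le a+\mathbb E\sum_{k\le K}(V_k^2-a)_+\le a+\delta(a)\,\mathbb E K,$$
where $\delta(a)\to0$ as $a\to\infty$, because there are finitely many laws. Hence $\mathbb E V_*^2=o(T)$.

In (1), the minimum equals $Y_k\ge V_k$ for $k<K$. For the last task, Cauchy–Schwarz and $X_K^2\le2I(T)$ give $\mathbb E X_KV_K=o(T)$. Also $(T-t_K)^2/2-\gamma(T-t_K)\ge-\gamma^2/2$. Conditioning on $\mathcal F_k$ therefore gives
$$\mathbb E I(T)-\gamma T\ge\mathbb E\sum_{k\le K}\Big(\frac{X_k^2}{2}-(\gamma-v_k)X_k\Big)-o(T).$$

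If $\gamma-v_k\le b$, completing the square shows that the summand is at least
$$\tfrac12(X_k-b)_+^2-\tfrac12(\gamma-v_k)_+^2 .$$
For the remaining tasks, the same bound holds after subtracting $\gamma X_k$. Their number has finite mean, so by Cauchy–Schwarz these corrections have total expectation $O(\sqrt T)$. Finally, $X_{k+1}\ge V_k$ gives
$$\sum_{k\le K}(X_k-b)_+^2\ge\sum_{k\le K}(V_k-b)_+^2-V_*^2 .$$
The claim follows. ∎

*Proof of Lemma 3.* Fix a centralized policy of finite cost. Apply Lemma 2 to device $m$ with $\gamma=b=\gamma_m$, taking $V_k$ to be the task's own unloaded latency. A task on resource $n$ contributes $\sigma_m^2P_n(\gamma_m/\sigma_m)$ to the sum. This is at most $0$ for $n=0$ and at most $\sigma_m\lambda_n$ otherwise. Let $K_{m,n}$ count the tasks that $m$ sends to $n$ by time $T$. Then
$$\sum_m\mathbb E I_m(T)\ge T\sum_m\gamma_m-\frac12\sum_n\mu_n\lambda_n\sum_m\frac{\sigma_m}{\mu_n}\mathbb E K_{m,n}-o(T).$$
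The inner sum is the expected total service time of the tasks sent to $n$. Those completed by $T$ take at most $T$ in total. Each device has at most one unfinished task, whose service time is at most that device's $V_*$. So the inner sum is at most $T+o(T)$. ∎

## Appendix C: Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* Let $V\ge0$ have mean $v<c$. For every $g\ge0$ we have $(V-c)_+^2\ge2g(V-c)-g^2$. Taking $g=(1-v/c)V$ and then expectations gives
$$(c-v)^2-\mathbb E(V-c)_+^2\le\Big(1-\frac{v^2}{c^2}\Big)\big(c^2-\mathbb E V^2\big).\tag{5}$$
Part (a) is immediate if $\mathbb E U_n\ge\gamma$, and follows from (5) otherwise. It includes the case $q=0$ of (b).

For $q\ge1$, rescale time so that $\gamma=1$, and write
$$s=1/\mu_n,\qquad \kappa=qs,\qquad t=\mathbb E\tau_n,\qquad u=t+s,\qquad w=1-u .$$
We must show $P_n(1)\le\kappa$. Since $P_n(1)\le w_+^2$, we may assume $s\le\kappa<w^2<w$.

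Put $c=1-s$, so that $c>t$. Jensen's inequality gives $\mathbb E(U_n-1)_+^2\ge\mathbb E(\tau_n-c)_+^2$. By (5),
$$P_n(1)\le(1-t^2/c^2)\,(c^2-\mathbb E\tau_n^2).$$
The hypothesis $H_{n,q}\ge1$ reads $\mathbb E\tau_n^2+(\kappa+s)(2u+\kappa)\ge1$. Hence
$$c^2-\mathbb E\tau_n^2\le\kappa(2u+\kappa)+s(\kappa+s-2w).$$
Here $2u+\kappa\le2u+w^2=1+u^2$, and $\kappa+s-2w\le2w^2-2w=-2uw\le-2u\kappa$. Therefore
$$c^2-\mathbb E\tau_n^2\le\kappa(1+u^2-2us)\le\kappa(1+t^2).$$
Since $0<1-t^2/c^2\le1-t^2$, we conclude that $P_n(1)\le\kappa(1-t^4)\le\kappa$. ∎

*Proof of Theorem 1.* Under Assumption 1, a task sent to $n$ has latency at most its unloaded latency plus the remaining service of the $q_n$ earlier tasks. By memorylessness, its conditional second moment is at most $H_{n,q_n}^2$.

If $H=\|U_0\|$, the local processor has index $H$. Otherwise at least $M$ pairs $(n,q)$ satisfy $H_{n,q}\le H$. The other devices have at most $M-1$ unfinished tasks, so some server has $H_{n,q_n}\le H$. In both cases, Lemma 1 with $W=\rho=0$ gives $\bar\Delta_m\le3H/2$ under Algorithm 1.

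For the lower bound, let $a_n$ be the number of $q$ with $H_{n,q}<H$. By (2), $\sum_na_n\le M-1$ and $H_{n,a_n}\ge H$. Lemma 4 shows that $\gamma_m=H$ and $\lambda_n=Ha_n/\mu_n$ satisfy the hypotheses of Lemma 3. Thus
$$\mathrm{OPT}\ge MH-\tfrac12(M-1)H=\tfrac12(M+1)H .$$
At an $\varepsilon$-NE, each device has $\bar\Delta_m\le3H/2+\varepsilon$, which completes the proof. ∎

## Appendix D: Proofs of Theorem 2 and Proposition 1

**A centralized schedule.** Suppose that one server has unit rate and zero upload time, and that the sizes lie in a fixed finite set. We show that
$$\mathrm{OPT}\le(1+o(1))R^2/2.\tag{6}$$

Fix $\delta>0$. If $M_\sigma$ devices have size $\sigma$, put $L_\sigma=(1+\delta)R\sqrt\sigma$. Assign the multiples of $L_\sigma/M_\sigma$ to these devices cyclically as slots. Each device offloads at its first slot after its previous task is completed.

Removing tasks from an FCFS queue delays no other task. So latencies are bounded by those of the queue in which every slot is used. In that queue, an interval of length $t$ contains $O(t+1)$ slots and mean work at most $t/(1+\delta)+O(1)$. The latency $\hat Y$ of a slot is the maximum, over slots up to and including it, of the work arriving from that slot to the present one minus the elapsed time.

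Choose $\theta>0$ with $(1-\theta\sigma)^{-1}\le e^{\theta\sigma(1+\delta/2)}$ and $\theta\sigma<1$ for all sizes. Bounding the maximum by a sum gives a geometrically decaying series, so $\mathbb E e^{\theta\hat Y}=O_\delta(1)$ uniformly in $M$ and in the slot.

A device with period $L$ has $X_k\le L+Y_{k-1}$, and so
$$X_k^2/2+X_kY_k\le L^2/2+L(Y_{k-1}+Y_k)+Y_{k-1}^2+Y_k^2 .$$
Bounding the sum over its used slots by the sum over all its slots gives $\bar\Delta\le L/2+O_\delta(1)$. The total is $(1+\delta)R^2/2+O_\delta(M)$, which proves (6).

**A test for equilibrium.** With zero wait and i.i.d. latencies $Y$, identity (1) gives AoI $u+b$, where
$$u=\mathbb E Y,\qquad b=\frac{\mathbb E Y^2}{2u}\ge\frac u2,\qquad \mathbb E(Y-b)^2=b^2 .$$
Consider a deviation of finite cost, with $V_k$ as in Lemma 2. Suppose that, apart from a number of tasks with finite mean,
$$v_k\ge u\qquad\text{and}\qquad\mathbb E[(V_k-b)_+^2\mid\mathcal F_k]\ge b^2-\delta .\tag{7}$$
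Since $\sum_{k\le K}V_k\le T+V_*$, the expected number of tasks satisfying (7) by time $T$ is at most $T/u+o(T)$. Lemma 2 with $\gamma=u+b$ then shows that the deviation has cost at least $u+b-\delta/(2u)$. By Jensen's inequality, any task with $v_k\ge2b$ satisfies (7) with $\delta=0$.

**Proof of Theorem 2(b).** From its second task on, a device that offloads almost surely finds all the others at the server, whatever its waiting rule. By memorylessness, its latency is conditionally distributed as $Y$, a sum of independent exponentials with means $\sigma_1,\dots,\sigma_M$. Here $u=S$, $b=S/2+O(1)$ and $b\le S$.

Take $V_k=Y_k$ for $k\ge2$, and let $V_1$ be the unloaded latency. Offloaded tasks with $k\ge2$ satisfy (7) with
$$\delta=\mathbb E(b-Y)_+^2\le b^2\,\mathbb P(Y<b)=e^{-\Omega(M)},$$
by a Chernoff bound. Local tasks have mean at least $2b$. So the profile is an $e^{-\Omega(M)}$-NE. Its total cost is at least $3MS/2$, and (6) gives the ratio.

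**Proof of Theorem 2(a).** Let $M\ge4$. Take $M+1$ unit-rate servers, with $\tau_1=0$ and $\tau_n=M-2$ for $n\ge2$. Local times are exponential with mean $M$. Device $m$ never waits. It uses server 1 if that server is nonempty, and server $m+1$ otherwise.

Without deviations, server 1 stays empty and latencies are i.i.d. copies of $M-2+\mathrm{Exp}(1)$. Thus $u=M-1$, $2b=u+1/u\le M$, and the total cost is at least $3M(M-1)/2$. By (6), the ratio is at least $3-o(1)$.

Now let one device deviate. Call server 1 *flooded* when it holds the tasks of all $M-1$ other devices. Flooding is permanent, because each of those devices finds server 1 nonempty when its task is completed. The deviator's tasks are of three kinds.

- *Tasks sent to a server $n\ge2$.* Take $V_k$ to be the unloaded latency. Then $V_k\ge M-2\ge b$, so (7) holds with $\delta=0$.
- *Local tasks, and tasks sent to server 1 when it is flooded.* Take $V_k=Y_k$. It is exponential or Erlang with mean $M\ge2b$, so (7) holds with $\delta=0$.
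- *Tasks sent to server 1 before it is flooded.* Take $V_k$ to be the service time.

Consider a task of the third kind. With conditional probability at least $e^{-M}(1-e^{-1})^{M-1}$, its service time exceeds $M$, while every unfinished task assigned to another server has remaining service below 1. Each such task is alone at its server and is completed within $M-1$ time units. Its device then joins server 1, which becomes flooded. Hence the number of tasks of the third kind has finite mean. The test with $\delta=0$ shows that the profile is an NE. ∎

**Proof of Proposition 1.** Let the server have unit rate. Give device 1 the constant local time $M$, and every other device the constant local time $1/M$. Each device never waits, and offloads exactly when the server is nonempty. Without deviations, every task is processed locally.

For a fast device, $u=2b=1/M$. Every unloaded latency has mean at least $1/M$, so no deviation helps. For device 1, $u=2b=M$. Each task it offloads floods the server with probability at least $e^{-1}$, after which offloading has mean latency $M$. The test again shows that no deviation helps.

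This NE has total cost at least $3M/2$. Letting device 1 alone use the server, with zero wait for everyone, costs $2+\frac{3(M-1)}{2M}\le\frac72$. ∎

## Appendix E: Proof of Lemma 5

**The reported queues.** Let $p_n$ be the selection probabilities. Their normalizing constant satisfies $\sum_{n\in J}\mu_n(2D-g_n)_+\ge CD$. Since $(2D-g)_+\,g\le D^2$,
$$p_n\le\frac{2\mu_n}{C},\qquad\sum_{n\in J}p_ng_n^2\le\frac{D^2\sum_{n\in J}\mu_ng_n}{CD}\le D^2 .$$

Let $\Gamma_k$ be the positive part of the change in $g_n^2$ at the selected server, from $t_k$ until just before task $k$ arrives. It is uniformly bounded, by (3). Put $\bar\Gamma_k=\mathbb E[\Gamma_k\mid\mathcal G_k]$. The latency is the unloaded latency plus the work found on arrival. By Minkowski's inequality and $d\le D$,
$$\mathbb E[Y_k^2\mid\mathcal G_k]\le\Big(d+\sqrt{D^2+\bar\Gamma_k}\Big)^2\le(D+d)^2+2\bar\Gamma_k.\tag{8}$$

**A conservation law.** Let $G(t)$ be the sum of all upward jumps of $g_n^2$ during $[0,t]$, over $n\in J$, with weights $\mu_n/C$. Only arrivals cause upward jumps. Suppose an arrival of size $\sigma$ raises $z_n$ to $z'$. By (3), the weighted jump is exactly $2\sigma z'/C$. Under FCFS, $z'$ is the conditional mean time that this task spends at the server.

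The tasks of any one device spend disjoint time intervals at servers. For those arriving by time $t$, the expected total length is at most $t+S/\min_n\mu_n$. Summing over devices gives
$$\mathbb E G(t)\le\frac{2S}{C}\,t+O(1)\le2Dt+O(1).\tag{9}$$

**Exposure to bursts.** Condition on the history up to the completion of task $k-1$. Write $t_k=r_k+\xi_k$, where $r_k$ is now known. Consider the evolution that the other devices would follow if device $m$ sent no further task. By Assumption 2, this evolution is independent of $\xi_k$ and of the randomness used to route and upload task $k$. It agrees with the true evolution until task $k$ arrives. Condition on it as well. Since $\xi_k$ has a density, ties with its events have probability zero.

A jump at server $n$ at time $r>r_k$ can contribute to $\Gamma_k$ only if $r-d\le t_k\le r$ and $n$ is selected. With $\theta=e^{d/W}-1$, this has probability at most
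$$\frac{2\mu_n}{C}\,\mathbb P(r-d\le t_k\le r)\le\frac{2\theta\mu_n}{C}\,\mathbb P(t_k>r).$$
On the event $t_k>r$, the jump occurs in the true evolution, during $(r_k,t_k)$. These intervals are disjoint for different $k$. For $k\le K$, only jumps up to time $T+d$ matter. Summing over jumps and tasks, and using (9),
$$\mathbb E\sum_{k\le K}\bar\Gamma_k=\mathbb E\sum_{k\le K}\Gamma_k\le2\theta\,\mathbb E G(T+d)\le4\theta DT+O(1).$$

**The age bound.** Put $x=(d/D)^{1/3}\le1$. Then $W=Dx$ and $\theta\le(e-1)x^2$. By (8), Lemma 1 applies with $\rho=14Dx^2$. Let $A=\frac32(D+d)+W+\rho/2$, so that $A\le11D$. Solving $\bar\Delta_m\le A+\sqrt{2\rho\bar\Delta_m}$ gives
$$\bar\Delta_m\le A+\rho+\sqrt{2\rho A+\rho^2}\le\tfrac32D+\big(\tfrac32+1+21+\sqrt{504}\big)Dx\le\tfrac32D+46Dx .\qquad∎$$

## Appendix F: Proof of Theorem 3

**Part (a).** Rescale the sizes, and inversely the unit-size times, so that $R=M$. Then $S=\chi M$. Let $H$ be the level (2), and let $\lambda_n$ be as in the proof of Theorem 1. Thus $P_0(H)\le0$, $P_n(H)\le\lambda_n$ and $\sum_n\mu_n\lambda_n\le MH$.

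Take $\gamma_m=H\min\{\sigma_m,\sqrt{\sigma_m}\}$. Then $\gamma_m/\sigma_m\le H$ and $\gamma_m^2\le\sigma_mH^2$. The function
$$P_n(x)/x^2=(1-\mathbb E U_n/x)_+^2-\mathbb E(U_n/x-1)_+^2$$
is nondecreasing, so
$$\sigma_mP_n(\gamma_m/\sigma_m)\le\frac{\gamma_m^2}{\sigma_mH^2}P_n(H)\le P_n(H)_+ .$$
Lemma 3 therefore applies. Since $\min\{x^2,x\}\ge x-\frac14$, it gives
$$\mathrm{OPT}\ge\tfrac34MH-\tfrac12MH=\tfrac14MH .$$

If $H=\|U_0\|$, device $m$ secures $\frac32\sigma_mH$ by local processing and Lemma 1. Otherwise let $J=\{n\ge1:\|U_n\|\le H\}$. At least $M$ indices are at most $H$. They all belong to servers in $J$, and server $n$ has at most $H\mu_n$ of them. Hence $C\ge M/H$ and $S/C\le\chi H$.

By (3), Lemma 5 applies to device $m$ with $d=\beta\sigma_mH$ and $D=\sqrt2\chi H+d$. It guarantees an AoI of at most $47.5D$. In either case, the guarantees sum to at most
$$47.5(\sqrt2+\beta)\chi MH\le460\,\beta\chi\,\mathrm{OPT}.$$

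**Part (b).** Let $J$ contain all servers and put $d=\eta D_0$. By (3), $g_n^2\le z_n^2+dz_n$, so $g_n\le z_n+d$. Lemma 5 applies with $D=D_0+d$. Every device can therefore secure $\frac32D_0\big(1+O(\eta^{1/3})\big)$.

Suppose that $\sigma_m\|U_0\|\ge D_0$ for all $m$. Take $\gamma_m=R\sqrt{\sigma_m}/C$ and $\lambda_n=R^2/C^2$. The server conditions of Lemma 3 follow from $P_n(x)\le x^2$. Since $S\ge R\sqrt{\sigma_{\min}}$, we have $\gamma_m/\sigma_m\le D_0/\sigma_{\min}\le\|U_0\|$, so Lemma 4(a) gives the local condition. Hence
$$\mathrm{OPT}\ge\frac{R^2}{2C}=\frac{MD_0}{2\chi},$$
which proves the bound.

It remains to treat identical devices with $\|U_0\|<D_0=M/C$. At most $xC$ indices are at most $x$, so the $M$-th smallest is at least $M/C$, and $H=\|U_0\|$. Local processing secures $3H/2$. The bound $\mathrm{OPT}\ge(M+1)H/2$ from Appendix C uses only Lemmas 3 and 4, so it also holds under Assumption 2. ∎
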